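# Learning Stable LTI State-Space Predictors without Compactness: The Prediction Error Method Needs $e^{\Theta(1/\delta^2)}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees on the generalization loss of the prediction error method (PEM) are usually proved for a compact set of uniformly stable predictors. We determine what happens over *all* stable linear time-invariant (LTI) state-space predictors of order $n$. The data come from any open-loop scalar Gaussian LTI system of order $r\le n-2$, and the output is predicted from the inputs. We prove that 1) PEM is not strongly consistent: almost surely, its generalization loss is unbounded as the sample size $N$ grows, 2) its failure probability is of exact order $1/\sqrt{\ln N}$, so confidence $1-\delta$ requires $\exp(\Theta(\delta^{-2}))$ samples, and 3) on the same class, the Gibbs posterior of PAC-Bayesian theory needs only polynomially many samples.

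## 1 Introduction

The prediction error method is empirical risk minimization for dynamical models, and it is the standard estimator of system identification (Ljung, 1999). Its basic convergence theorem says that the loss of the fitted predictor tends almost surely to the best loss in the model class. That theorem, like its recent PAC and PAC-Bayesian refinements, keeps the poles of the candidate predictors a fixed distance inside the unit circle.

In this paper we require only stability, and show that the theorem becomes false. With two superfluous states, PEM fits a resonance to the noise. With probability of order $1/\sqrt{\ln N}$ the best resonance is undamped, and the generalization loss is infinite. Almost surely this happens for infinitely many $N$, however stable the true system is. A stability margin of $N^{-2}$ does not help, whereas a margin larger by a power of $\ln N$ makes the failure probability polynomially small. The Gibbs posterior needs no margin.

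**Motivation.** Eringis et al. (2022) proved PAC-Bayesian-like bounds for LTI predictors on a compact parameter set. They stressed that a state-space predictor is trained on a finite past but evaluated on an infinite one, so that bounds on finitely many Markov parameters do not directly control its loss. They also proposed minimizing PAC-Bayesian bounds as a source of algorithms. This raises two questions: does the gap between the finite and the infinite past affect the estimator used in practice, and does PAC-Bayesian learning gain anything over that estimator? We answer both affirmatively.

**Related work.** Four lines of research are relevant.

**Consistency of PEM.** Ljung (1978) treats compact, uniformly stable model sets. Hannan (1973) and Hannan and Deistler (1988) remove compactness for Gaussian likelihood estimation, with convergence of the impulse response understood coefficientwise. That kind of convergence also holds for our estimator, but by Theorem 4.2 it does not extend to the loss.

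**Finite-sample bounds.** The bounds of Eringis et al. (2022) were sharpened by Eringis et al. (2024) and Petreczky, Al Ahdab and Leth (2026). The latter covers PEM, assuming a common exponential decay rate for all predictors. Petreczky, Leth, Lukács and Daróczy (2026) and Stamouli et al. (2024) analyse PEM for nonlinear models under uniform stability or compactness conditions. Oymak and Ozay (2019) and Simchowitz et al. (2019) estimate finitely many Markov parameters by linear regression. None of these results covers PEM over all stable predictors.

**Overfitting and pile-up.** Redundant ARMA roots are known to drift towards the unit circle (Hannan, 1982). Estimated moving-average roots can also lie exactly on it (Cryer and Ledolter, 1981). For a correctly specified invertible first-order model, however, the probability of this decays faster than any power of $N$ (Anderson and Takemura, 1986). We know of no earlier result giving the pile-up rate for redundant poles, or its effect on the generalization loss.

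**Techniques.** The $\ln N$ gain from fitting a sinusoid to noise is classical (An et al., 1983). So is the principle that a boundary contributes one power of the level less than the interior to the extremes of a smooth Gaussian field (Adler and Taylor, 2007). We also use the block small-ball method of Simchowitz et al. (2018) and a prior-mass argument in the style of Ghosal et al. (2000).

**Outline of the paper.** Sections 2 and 3 introduce the two estimators. Section 4 states the results, and Section 5 explains the mechanism on an example. All proofs are in Appendix A.

## 2 Problem formulation

**Notation and terminology.** Processes are written in bold, and $q$ is the delay operator. A rational function is identified with its power series $f=\sum_{k\ge0}f_kq^k$, whose coefficients are its Markov parameters. We put
$$\|f\|_2^2=\sum_{k\ge 0}|f_k|^2,\qquad \|f\|_{[M]}^2=\sum_{k<M}|f_k|^2 .$$
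The positive constants $c,C$ may change from line to line. They depend only on the data generator and $n$, and for the Gibbs posterior also on its prior and temperature. The symbol $\asymp$ means equality up to such constants.

**Assumption 2.1 (Data generator).** The scalar input and output satisfy
$$\mathbf y=f_*(q)\mathbf u+\mathbf v .$$
Here $\mathbf u,\mathbf v$ are independent, zero-mean, stationary Gaussian processes whose spectral densities $S_u,S_v$ are rational, finite and strictly positive. The real polynomials in $f_*=b_*/a_*$ are coprime, $a_*(0)=1$, and $a_*$ has no zero in the closed unit disc. The *true order* is $r=\max(\deg a_*,\deg b_*)\ge0$.

This is the single-input, single-output, feedback-free case of the generator of Eringis et al. (2022). Spectral densities are normalized to equal $1$ for standard white noise.

**Class of predictors.** A predictor of order $n$, started at time $s$, is a real system
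$$\hat x(t+1)=\hat A\hat x(t)+\hat B\mathbf u(t),\qquad \hat{\mathbf y}_f(t\mid s)=\hat C\hat x(t)+\hat D\mathbf u(t),\qquad \hat x(s)=0\in\mathbb R^n .$$
We identify it with its transfer function $f=b/a$, where $a=\prod_{i=1}^n(1-z_iq)$ and $\deg b\le n$. The eigenvalues $z_i$ of $\hat A$ are called its *poles*. Let $\mathcal F_n(\gamma)$ consist of the predictors with all $|z_i|\le1-\gamma$. The class of all stable predictors is $\mathcal F_n=\bigcup_{\gamma>0}\mathcal F_n(\gamma)$.

The empirical and generalization losses are
$$\hat{\mathcal L}_N(f)=\frac1N\sum_{t=0}^{N-1}\big(\mathbf y(t)-\hat{\mathbf y}_f(t\mid0)\big)^2,\qquad \mathcal L(f)=\lim_{s\to-\infty}\mathbf E\big(\mathbf y(t)-\hat{\mathbf y}_f(t\mid s)\big)^2 .$$
Since $S_u$ is bounded above and below, the excess loss satisfies
$$\mathcal E(f)\triangleq\mathcal L(f)-\mathcal L(f_*)\asymp\|f-f_*\|_2^2 .$$
It is infinite if $f$ has an uncancelled pole on the unit circle.

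*PEM with margin $\gamma_N\geq 0$* returns any minimizer $\hat f_N$ of $\hat{\mathcal L}_N$ over $\mathcal F_n(\gamma_N)$. The *sample complexity* $N(\varepsilon,\delta)$ of an algorithm is the smallest sample size from which on its output satisfies $\mathbf P(\mathcal E>\varepsilon)\le\delta$.

**Problem 2.1.** If the margin is zero or very small, does $\mathcal E(\hat f_N)\to0$ almost surely? What is the sample complexity?

**Remark 2.1 (Zero margin).** Almost surely $\mathbf u(0)\neq0$. Hence for $N>n$ the sublevel sets of $\hat{\mathcal L}_N$ in $\mathcal F_n(\gamma)$ are compact in the coordinates $(a,b)$, and minimizers exist. Every cluster point of a minimizing sequence in $\mathcal F_n$ is a minimizer over $\mathcal F_n(0)$. If all these minimizers have infinite loss, Fatou's lemma gives $\mathcal L\to\infty$ along every minimizing sequence of stable predictors.

## 3 PAC-Bayesian Framework

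Parametrize $\mathcal F_n$ by the coefficients $\theta=(a,b)$, which range over an open, unbounded set $\Theta\subset\mathbb R^{2n+1}$. For a prior density $\pi$ on $\Theta$, Kullback–Leibler PAC-Bayesian bounds suggest minimizing $E_{f\sim\rho}\hat{\mathcal L}_N(f)+KL(\rho\|\pi)/\lambda$ over densities $\rho$. The minimizer is the Gibbs posterior (Alquier, 2021),
$$\hat\rho_N(\theta)\propto\pi(\theta)\exp\big(-\lambda\hat{\mathcal L}_N(f_\theta)\big).$$

**Assumption 3.1 (Prior and temperature).** The density $\pi$ is bounded, and it is bounded away from zero near some $\theta_0\in\Theta$ with $f_{\theta_0}=f_*$. Moreover, $\lambda=\beta N$ for a fixed $0<\beta\le1/(2\max S_v)$.

The prior need not vanish at the stability boundary. For example, $a$ may be uniform on the stable polynomials and $b$ Gaussian.

## 4 Main Results

**Theorem 4.1 (Failure probability of PEM).** *Let $n\ge r+2$. For all sufficiently large $N$ and every $0\le\gamma\le N^{-7/4}$, the minimizers $\hat f$ of $\hat{\mathcal L}_N$ over $\mathcal F_n(\gamma)$ have the following properties.*

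1. *With probability at least $c/\sqrt{\ln N}$, every minimizer has a pole of modulus exactly $1-\gamma$, and*
$$\mathcal E(\hat f)\ge\frac{c\ln N}{N^2\gamma}.$$
*For $\gamma=0$ this means $\mathcal E(\hat f)=\infty$.*
2. *With probability at least $1-C/\sqrt{\ln N}$, every minimizer has $\mathcal E(\hat f)\le(\ln N)^C/N$.*
3. *With probability at least $1-N^{-c}$, every minimizer has $\mathcal E(\hat f)\le(\ln N)^C/(N^2\gamma)$.*

Parts 1 and 3 place the critical margin at $N^{-2}$, up to logarithms. Parts 1 and 2 give the following immediately.

**Corollary 4.1 (Sample complexity of PEM).** *Let $n\ge r+2$ and $0\le\gamma_N\le N^{-2}$. For every fixed $\varepsilon>0$, however large,*
$$\mathbf P\big(\mathcal E(\hat f_N)>\varepsilon\big)\asymp\frac1{\sqrt{\ln N}}\quad(N\to\infty),\qquad \ln N(\varepsilon,\delta)\asymp\frac1{\delta^2}\quad(\delta\to0).$$
*Moreover, $\mathbf E\,\mathcal E(\hat f_N)\ge c\sqrt{\ln N}$ for large $N$.*

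This is not a worst-case statement: it holds for each fixed generator. It shows that PEM is consistent in probability, and the next result shows that it is not consistent almost surely.

**Theorem 4.2 (PEM is not strongly consistent).** *Let $n\ge r+2$ and $0\le\gamma_N\le N^{-2}$. Almost surely, for every choice of minimizers,*
$$\limsup_{N\to\infty}\mathcal L(\hat f_N)=\infty,$$
*although $\|\hat f_N-f_*\|_{[N]}^2\le(\ln N)^C/N$ for all large $N$.*

Thus the $N$ Markov parameters that enter the empirical loss are learned at nearly the parametric rate. The divergence comes entirely from the infinite past.

**Theorem 4.3 (Estimators that succeed).** *Let $n\ge r$, and let $N$ be sufficiently large.*

1. *Under Assumption 3.1, a predictor drawn from $\hat\rho_N$ has $\mathcal E\le(\ln N)^C/N$ with probability at least $1-N^{-c}$ over the data and the draw.*
2. *Suppose that $\gamma_N=1/N$, or that $n=r$ and $0\le\gamma_N\le1/N$. Then $\mathcal E(\hat f_N)\le(\ln N)^C/N$ with probability at least $1-CN^{-2}$. In particular, PEM is then strongly consistent.*

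On the same class and the same data, the sample complexity of the Gibbs posterior is therefore polynomial in $1/\delta$, while that of PEM is exponential in $1/\delta^2$.

**Remark 4.1 (Scope).** The results concern exact minimizers, and the constants are not explicit. We do not settle strong consistency at zero margin when $n=r+1$. We also do not treat multivariable systems or predictors that use past outputs.

## 5 Example

This section is informal and is not used in the proofs. Let $\mathbf u,\mathbf y$ be independent standard white noises, so $f_*=0$, and let $n=2$. Consider the Markov parameters $f_k=A(1-\gamma)^k\cos(\omega k+\varphi)$ with $\gamma\ll1/N$. On the training window the predictions have energy about $A^2N^2/4$, while the excess loss is about $A^2/(4\gamma)$.

There are of the order of $N$ distinguishable frequencies, and the best one explains noise energy of about $2\ln N$. This gives $A^2\approx8\ln N/N^2$, and an excess loss of about $2\ln N/(N^2\gamma)$.

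At this height, a peak of the fit has width $1/(N\sqrt{\ln N})$ in both frequency and damping. The unit disc thus offers about $N\ln N$ candidate poles, of which about $N\sqrt{\ln N}$ touch the circle. The ratio of these counts is the failure probability.

## 6 Conclusion

Uniform stability is more than a technical convenience in the convergence theory of PEM. Without it, two superfluous states destroy strong consistency and make the sample complexity exponential in $1/\delta^2$. Sampling from the Gibbs posterior restores polynomial sample complexity without knowledge of the true order. The case of predictors that use past outputs remains open.

## Appendix A: Proofs

### A.1 Conventions

After rescaling $\mathbf y$, assume $\max S_v=1$. Write $\mathbf v=H(q)\mathbf e$, where $H$ is stable and rational and $\mathbf e$ is standard Gaussian white noise independent of $\mathbf u$. Throughout, $N$ is large, and
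$$L=\ln N,\quad m=n+r+2,\quad \mu=\frac1{20m},\quad p=\Big\lfloor\frac{n-r}2\Big\rfloor,\quad N'=\lceil Ne^{-\sqrt L}\rceil .$$
Fix $\varrho<1$ larger than the moduli of the poles of $f_*$, with $\varrho>0$.

An event is *typical* if its probability is at least $1-CN^{-2}$. A quantity is *negligible* if it is uniformly $O(L^{-k})$ for every $k$. The relations $\approx$ and $\gtrapprox$ hold up to negligible terms.

On $\mathbb C^N$, let $q$ be the lower shift matrix. The symbols $\top$ and $*$ denote transpose and conjugate transpose. Let $u,y,e$ be the vectors of samples at times $0,\dots,N-1$, and put $Ud=d(q)u$. Then $y=Uf_*+\tilde v$, where
$$\tilde v=H(q)e+v_0,\qquad v_0(t)=\sum_{k>t}\big(f_{*,k}\mathbf u(t-k)+H_k\mathbf e(t-k)\big).$$
The covariance of $H(q)e$ is at most $I$. Minimizing $\hat{\mathcal L}_N(f_*+d)$ is equivalent to maximizing
$$G(d)=\tilde v^\top Ud-\tfrac12\|Ud\|^2 .$$
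Let $\mathcal R$ be the set of complex $d=b/a$ with $a=\prod_{i=1}^m(1-z_iq)$, $|z_i|\le1$ and $\deg b<m$. Adding poles at zero shows that it contains $f-f_*$ for all $f\in\mathcal F_n(0)$.

**Cells.** Put $\tau(z)=\max\{1-|z|,1/N\}$ and $R_z=q(1-zq)^{-1}$. Then $\|R_z\|\le1/\tau(z)$ for $|z|\le 1$. Moving a pole of $d$ from $z$ to $w$ multiplies $d$ by $1+(w-z)R_w$. Since power series in $q$ commute, we obtain:

**(P)** The move changes $Ud$, and also $d$ in the norm $\|\cdot\|_{[N]}$, by a relative amount at most $|z-w|/\tau(w)$.

Cover the closed unit disc, symmetrically under conjugation, by polar rectangles on which $\tau$ is constant up to a factor $2$ and whose sides are of order $\tau$. We call them *cells*. A sector of angle $\alpha$ meets $O(N\alpha+L)$ cells, and the disc $|z|\le1-s$ meets $O(1/s)$ cells.

Call a subset of the unit ball of $\mathbb C^N$ *small* if, for every $\eta\le1$, it is covered by $(C/\eta)^C$ balls of radius $\eta$. For fixed poles, $d$ ranges over an $m$-dimensional space. Hence, by (P), prescribing a cell for each pole makes the set of vectors $Ud/\|Ud\|$ small, whatever $u$ is. The same holds for the normalized truncations of $d$.

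**Gaussian suprema.** Let $\xi$ be a centered real Gaussian vector with covariance at most $I$, or a standard circular complex one. In the second case $\mathbf P(|\xi^\top k|\ge T)=e^{-T^2}$ for unit vectors $k$.

**(G1)** On a union of $K$ small sets, $\mathbf P(\sup|\xi^\top k|\ge T+C)\le Ke^{-T^2/2}$. This follows from Dudley's bound and Gaussian concentration.

**(G2)** If $k_z$ is $CN$-Lipschitz on a subset of the disc and has negligible norm, then typically $\sup_z|\xi^\top k_z|$ is negligible. Use a union bound on an $N^{-4}$-net.

**(G3)** Let $\xi$ be circular and $T^2\le CL$. If $\|k_\zeta\|\le1$ and $k_\zeta$ is $C/\sqrt L$-Lipschitz on a subset of the disc, then $\mathbf P(\sup|\xi^\top k_\zeta|\ge T)\le Ce^{-T^2}$.

To prove (G3), split each $k_\zeta$ into components along and orthogonal to one fixed member of the family. The supremum is at most $|Z_0|+Y/\sqrt L$, where $Z_0$ is standard circular and $Y$ is independent of $Z_0$ with a Gaussian tail, by (G1). The probability is therefore at most $\mathbf E\exp(-T^2+2TY/\sqrt L)\le Ce^{-T^2}$.

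**Modes and bands.** Define
$$x_z=(1-zq)^{-1}u,\qquad \phi_z=\frac{x_z}{\|x_z\|},\qquad \psi_z=\frac1N(I-\phi_z\phi_z^*)R_z\phi_z .$$
Note that $x_z'=\partial_zx_z=R_zx_z$ and $\|\psi_z\|\le1$. The identities $x_z-x_w=(z-w)R_wx_z$ and $R_z-R_w=(z-w)R_zR_w$ give
$$\|\phi_z-\phi_w\|\le\frac{2|z-w|}{\tau(w)},\qquad \|\psi_z-\psi_w\|\le\frac{C|z-w|}{\tau(w)}.\tag{1}$$

Divide $(0,\pi)$ into $Q=\lceil N^\mu\rceil$ equal open intervals $I_\nu$, with midpoints $\omega_\nu$. The *band* $\mathcal Z_\nu$ consists of the $z$ with $1-N^{\mu-1}\le|z|\le1$ whose argument lies in $I_\nu$ at distance at least $N^{-2\mu}$ from its ends. Its *rim* is the part where $1-|z|\le1/(N\sqrt L)$. Put $h_\nu=H(e^{i\omega_\nu})$ and $S_\nu=|h_\nu|^2\in[c,1]$.

### A.2 Finite-horizon estimates

**Lemma A.1.** *Let $d\in\mathcal R$.*

*(a) If $1\le J\le N/(8m)$, then $\|d\|_{[N]}\le CJ^m\|d\|_{[N/(4J)]}$.*

*(b) If all poles have modulus at most $1-\gamma$, where $0<\gamma\le1/N$, then $\|d\|_2\le C(N\gamma)^{-m}\|d\|_{[N]}$.*

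*Proof.* Cut the coefficient sequence into blocks $D_0,D_1,\dots$ of length $s$. Since $1-z_iq$ divides $1-z_i^sq^s$, the product $d\prod_i(1-z_i^sq^s)$ is a polynomial of degree less than $ms$. Its norm is at most $2^m\|d\|_{[ms]}$. Dividing back gives
$$\|D_j\|\le C(1+j)^{m-1}(1-\gamma)^{s(j-m)_+}\|d\|_{[ms]},$$
where $\gamma=0$ is allowed. Sum the squares, with $s=\lfloor N/(4Jm)\rfloor$ for (a) and $s=\lfloor N/m\rfloor$ for (b). ∎

**Lemma A.2.** *Typically, $u$ has the following properties.*

*(a) For all $d\in\mathcal R$,*
$$L^{-C}\sqrt N\|d\|_{[N]}\le\|Ud\|\le C\sqrt{NL}\|d\|_{[N]},$$
*and the first $N'$ entries of $Ud/\|Ud\|$ have negligible norm. In particular, $\|x_z\|^2\ge L^{-C}N/\tau(z)$ for $|z|\le1$.*

*(b) For $|z|\le1+1/N$, we have $|x_z(N-1)|\le C\sqrt{NL}$ and $|u^\top x_z|\le CNL^2$.*

*(c) Each band contains at least $cN/Q$ points $w$ with $w^N=1$, $\|\psi_w\|\ge c$ and $\|x_w\|\le CN$.*

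*Proof.* Let $\hat u(\omega)=\sum_{t<N}u(t)e^{it\omega}$. A union bound on a grid shows that typically $\sup|\hat u|\le C\sqrt{NL}$, and that the same sum over $t<N'$ is at most $C\sqrt{N'L}$. This gives the upper bound in (a). It also bounds the norm of the first $N'$ entries of $Ud$ by $C\sqrt{N'L}\|d\|_{[N]}$.

Both expressions in (b) are polynomials in $z$ of degree less than $N$, so it suffices to bound them on the circle. There the first is at most $\sup|\hat u|$. The second is a partial Fourier sum of $|\hat u|^2$, and hence is at most $CL\sup|\hat u|^2$.

Next we show that, for fixed nonzero $d\in\mathcal R$, integer $1\le J\le N/(8m)$ and $\eta>0$,
$$\mathbf P\big(\|Ud\|\le c\eta J^{-m-1}\sqrt N\|d\|_{[N]}\big)\le\eta^J.\tag{2}$$
Write $u=c\xi+u'$, with $\xi$ standard Gaussian and independent of $u'$. Take $J$ consecutive time blocks of length $\lfloor N/J\rfloor$. Given $u'$ and the earlier blocks of $\xi$, the $j$th block of $Ud$ has the form $k+\mathsf T\xi_j$. Here $\mathsf T$ is a triangular Toeplitz matrix, and
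$$\|\mathsf T\|_F^2\ge c(N/J)\|d\|_{[N/(4J)]}^2 .$$
For every $k$ and $s>0$ we have $\mathbf Ee^{-s\|k+\mathsf T\xi_j\|^2}\le(2s\|\mathsf T\|_F^2)^{-1/2}$. Markov's inequality gives $\mathbf P(\|k+\mathsf T\xi_j\|\le\eta\|\mathsf T\|_F/2)\le\eta$. Multiplying over the blocks and using Lemma A.1(a) proves (2).

By (P), the set $\{d\in\mathcal R:\|d\|_{[N]}=1\}$ has an $N^{-1}$-net of size $N^C$. Apply (2) on this net, with $\eta=1/2$ and $J$ of the order of a large multiple of $L$. The upper bound extends the result from the net, which completes (a).

For (c), let $w^N=1$ and $X_w=[\,x_w/N,\ x_w'/N^2\,]\in\mathbb C^{N\times2}$. Then $\mathbf E\|X_w\|_F^2\le C$. For a unit vector $k\in\mathbb C^2$ we have $X_wk=Ud$ with $\sqrt N\|d\|_{[N]}\ge c$, so (2) gives $\mathbf P(\|X_wk\|\le\eta)\le C\eta^4$. The unit sphere of $\mathbb C^2$ has dimension three. A net argument therefore shows that, for a constant $K$, with probability at least $1/2$ both $\|X_w\|_F\le K$ and $\sigma_{\min}(X_w)\ge c$.

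Thus the $1$-Lipschitz function
$$F(X)=\min\{1,\sigma_{\min}(X),(K+1-\|X\|_F)_+\}$$
satisfies $\mathbf EF(X_w)\ge c$. The matrices $X_w$ are linear in $u$, and Parseval's identity gives $\sum_{w^N=1}\|X_w\|_F^2\le2\|u\|^2$. The average of $F(X_w)$ over the roots of unity in a band is therefore $C\sqrt{Q/N}$-Lipschitz in $u$. It falls below half its mean with probability at most $e^{-cN/Q}$.

Otherwise a fixed fraction of these roots have $F(X_w)\ge c$. For them, $\|x_w\|\le(K+1)N$ and $\|\psi_w\|\ge\sigma_{\min}(X_w)/\|X_w\|_F\ge c$. ∎

From now on, $u$ is assumed to have these properties.

**Lemma A.3.** *Typically, for all $d\in\mathcal R$,*
$$|v_0^\top Ud|\le N^{-1/3}\|Ud\|,\qquad |\tilde v^\top Ud|\le C\sqrt L\|Ud\|.\tag{3}$$
*On this event, for $n\geq r$ and $0\le\gamma\le1/N$, every minimizer $f_*+d$ over $\mathcal F_n(\gamma)$ satisfies $\|Ud\|\le C\sqrt L$ and $\|d\|_{[N]}^2\le L^C/N$. It also has at least $r$ poles in $|z|<\varrho$.*

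*Proof.* By Cauchy–Schwarz,
$$|v_0^\top Ud|\le\|d\|_{[N]}\sum_t|v_0(t)|\Big(\sum_{s=0}^tu(s)^2\Big)^{1/2}.$$
The variance of $v_0(t)$ decays geometrically, so the sum has an exponential tail and is typically at most $CL$. Lemma A.2(a) gives the first inequality in (3). The second follows from (G1) with $K=CN^m$.

A minimizer has $G(d)\ge G(0)=0$, which gives the two norm bounds. By coprimeness, the affine map $(a,b)\mapsto ba_*-ab_*=aa_*d$ has zero set
$$\mathcal A=\{(a_*g,b_*g):g(0)=1,\ \deg g\le n-r\}.$$
Consequently, for every $f=b/a\in\mathcal F_n(0)$,
$$\operatorname{dist}((a,b),\mathcal A)\le C\|f-f_*\|_{[N]}.\tag{4}$$
The last claim follows from continuity of the roots of $z^na(1/z)$. ∎

### A.3 Reduction to independent Gaussian fields

**Lemma A.4.** *Let $|z|,|w|\le1$ and $D=N|z-w|$. Write $\phi_z=\alpha\phi_w+\chi$ with $\chi\perp\phi_w$.*

*(a) $|\alpha|\le L^C\sqrt{\tau(z)\tau(w)}/|1-z\bar w|$.*

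*(b) $\|\chi-N(z-w)\alpha\psi_w\|\le2D^2$ and $\|\chi\|^2\ge\frac12\big(\|\psi_w\|D/(1+D)\big)^2$.*

*(c) Suppose that $\tau(z)\le N^{\mu-1}$ and that the poles of $d\in\mathcal R$ satisfy $|1-z_iz|\ge cN^{-2\mu}$. Then*
$$|\phi_z^\top Ud|+|\psi_z^\top Ud|\le N^{-1/3}\|Ud\|.$$

*Proof.* (a) Multiply $zx_z(t-1)=x_z(t)-u(t)$ by the conjugate identity for $w$, and sum over $t$. This gives
$$(1-z\bar w)x_w^*x_z=u^\top x_z+u^\top\bar x_w-\|u\|^2-z\bar w\,x_z(N-1)\overline{x_w(N-1)}=O(NL^2).$$
Now use Lemma A.2(a).

(b) Apply $P=I-\phi_w\phi_w^*$ to $x_z-x_w=(z-w)R_wx_z$. We obtain
$$\chi=N(z-w)\alpha\psi_w+(z-w)PR_w\chi .$$
The last term has norm at most $D\|\chi\|$, and $\|\chi\|\le2D$ by (1). This proves the first bound. It also gives $D|\alpha|\|\psi_w\|\le(1+D)\|\chi\|$, and the second bound follows from $|\alpha|^2=1-\|\chi\|^2$.

(c) Let $|\zeta-z|\le1/N$. The entries of $(q^\top-\zeta)x_\zeta$ are $u(1),\dots,u(N-1)$ and $-\zeta x_\zeta(N-1)$. By telescoping, for any power series $F$,
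$$\|(F(q^\top)-F(\zeta))x_\zeta\|\le C\sqrt{NL}\sum_kk(1+1/N)^k|F_k|.\tag{5}$$
Write $d=b/a$, so that $a(q)Ud=b(q)u$ and $\|b\|_2\le L^CN^{-1/2}\|Ud\|$. Multiply this identity by $x_\zeta^\top$. Then (5) and Lemma A.2(b) give
$$|a(\zeta)|\,|x_\zeta^\top Ud|\le L^C\sqrt N\|Ud\|.$$
Here $|a(\zeta)|\ge cN^{-2m\mu}$. By Cauchy's estimate, the resulting bound on $x_\zeta^\top Ud$ also holds for $N^{-1}x_z'^\top Ud$. Divide by $\|x_z\|\ge L^{-C}N^{1-\mu/2}$, and note that $(2m+\frac12)\mu<\frac16$. ∎

**Lemma A.5.** *There are independent standard circular vectors $\xi_1,\dots,\xi_Q$, built only from $\mathbf e(t)$, $N'\le t<N$, and auxiliary independent randomness, with the following property. For $z\in\mathcal Z_\nu$ put*
$$Z(z)=\xi_\nu^\top\phi_z,\qquad W(z)=\xi_\nu^\top\psi_z .$$
*Typically, for all $\nu$ and $z\in\mathcal Z_\nu$,*
$$\tilde v^\top\phi_z\approx h_\nu Z(z),\qquad \tilde v^\top\psi_z\approx h_\nu W(z).$$
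*Typically also $\tilde v^\top\phi_z\approx H(\pm1)e^\top\phi_z$ for all real $z$ with $\pm z\in[1-N^{\mu-1},1]$.*

*Proof.* Obtain $\tilde e$ from $e$ by resampling its first $N'$ entries. Let $\Pi_\nu$ be the orthogonal projection onto the Fourier vectors $(e^{i\omega t})_t$ with $\omega\in I_\nu\cap(2\pi/N)\mathbb Z$. With fresh standard circular vectors $\xi_\nu'$, define
$$\xi_\nu^\top k=\tilde e^\top\Pi_\nu k+\xi_\nu'^\top(I-\Pi_\nu)k .$$
The projections are mutually orthogonal. Also $(\Pi_\nu k)^\top\Pi_{\nu'}k'=0$ for all $\nu,\nu'$, because all frequencies lie in $(0,\pi)$. Hence the $\xi_\nu$ have the stated law.

For $k=\phi_z$ or $k=\psi_z$,
$$\tilde v^\top k-h_\nu\xi_\nu^\top k=v_0^\top k+e^\top(H(q^\top)-h_\nu)k+h_\nu(e-\tilde e)^\top k+h_\nu(\tilde e-\xi_\nu')^\top(I-\Pi_\nu)k .$$
The first term is negligible by (3). The other three are negligible by (G2), for the following reasons.

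- The vector $(H(q^\top)-h_\nu)k$ has negligible norm by (5), Cauchy's estimate and $|H(z)-h_\nu|\le CN^{-\mu}$.
- The first $N'$ entries of $k$ have negligible norm by Lemma A.2(a).
- Let $\mathsf C$ be the cyclic version of $q^\top$. It is diagonal in the Fourier basis, and $\|(\mathsf C-\zeta)x_\zeta\|\le C\sqrt{NL}$. So $\|(I-\Pi_\nu)x_\zeta\|\le CN^{2\mu}\sqrt{NL}$ for $|\zeta-z|\le1/N$. By Cauchy's estimate, $(I-\Pi_\nu)k$ has negligible norm.

The claim for real $z$ needs only the first two terms, with $H(\pm1)$ in place of $h_\nu$. ∎

**Lemma A.6.** *Let $(1-\mu/2)L\le T^2\le CL$ and $\Gamma=(N/Q)e^{-T^2}$. Conditionally on $u$, the following hold in each band.*

*(a) $\mathbf P(\sup|Z|\ge T)\asymp L\Gamma$.*

*(b) $\mathbf P(\sup_{\rm rim}|Z|\ge T)\le C\sqrt L\,\Gamma$.*

*(c) With probability at least $c\sqrt L\,\Gamma$, we have $\sup|Z|^2\ge T^2+2$, and every $z$ with $|Z(z)|\ge T$ satisfies $|W(z)|\ge1$ and $\|x_z\|\le CN$.*

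*Proof.* The band is covered by $CLN/Q$ pieces of diameter $\tau/\sqrt L$, and the rim by $C\sqrt LN/Q$ such pieces. The upper bounds follow from (1) and (G3).

For the lower bounds, call a point $w$ of the band *good* if $\tau(w)=1/N$, $\|\psi_w\|\ge s_0$ and $\|x_w\|\le CN$. Here $s_0>0$ is a small constant. By Lemma A.2(c) and (1), there is a $1/(N\sqrt L)$-separated set of $cLN/Q$ good points. There is also such a set of $c\sqrt LN/Q$ good points on the unit circle. Take $R=0$ for the first set. For the second, let $R$ be a large constant chosen below.

Fix $w$ in one of these sets, and put $s=\|\psi_w\|$. The variables $Z_0=Z(w)$ and $W_0=W(w)/s$ are independent standard circular Gaussians. The event
$$E_w=\Big\{T^2+2\le|Z_0|^2\le T^2+3,\quad \big|wW_0\bar Z_0/|Z_0|-R\big|\le1\Big\}$$
has probability at least $c_Re^{-T^2}$. Condition on values of $(Z_0,W_0)$ in $E_w$. We claim that, with conditional probability tending to one uniformly,
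$$|Z(z)|\ge T\quad\Longrightarrow\quad D=N|z-w|\le17/(s_0T).\tag{6}$$
In the notation of Lemma A.4, $Z(z)=\alpha Z_0+\xi_\nu^\top\chi$. Conditioning on $W_0$ contributes at most $C\|k\|$ to $\xi_\nu^\top k$ when $k\perp\phi_w$. We consider three ranges of $D$, with $C_1$ a large constant.

*Far points: $D\ge L^{C_1}$.* We have $|1-z\bar w|\ge\max\{|z-w|,1-|z|\}$. Lemma A.4(a) gives $|\alpha|\le L^C/\sqrt D\le1/L$, so the conditioned part of $Z(z)$ is bounded. The upper bound in (a) also applies to the remaining field, since projection preserves the norm and Lipschitz bounds. An exceedance therefore has probability at most $CL(N/Q)e^{-(T-C)^2}\to0$.

*Intermediate points: $L^{-1/3}\le D\le L^{C_1}$.* Lemma A.4(b) gives $\|\chi\|\ge cL^{-1/3}$. An exceedance requires
$$|\xi_\nu^\top\chi|\ge T-|\alpha||Z_0|\ge T\|\chi\|^2/2-2/T,$$
and hence $|\xi_\nu^\top\chi|/\|\chi\|\ge cL^{1/6}$. By (1), the vectors $\chi/\|\chi\|$ form a union of $L^C$ small sets. By (G1), the probability tends to zero.

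*Near points: $D\le L^{-1/3}$.* The vectors $\chi-N(z-w)\alpha\psi_w$ are orthogonal to $\phi_w$ and have norm at most $2L^{-2/3}$. After division by this bound they form a union of $L^C$ small sets. So (G1) gives, with probability tending to one, uniformly in $z$,
$$Z(z)=\alpha\big(Z_0+N(z-w)sW_0\big)+o(1/T).$$
Lemma A.4(b) gives $|\alpha|^2\le1-s^2D^2/3$. Either $R=0$, or $|w|=1$ and $\operatorname{Re}(z/w-1)\le0$. In both cases $\operatorname{Re}(N(z-w)W_0\bar Z_0)\le2TD$. With $\Delta=sTD$, we obtain
$$|Z(z)|^2\le T^2+4+4\Delta-\Delta^2/4 .$$
This is less than $T^2$ when $\Delta>17$, which proves (6).

For the points allowed by (6), we have $\|\psi_z-\psi_w\|\le C/T$. The component of this vector along $\phi_w$ contributes at most a constant $C_2$ to $|W(z)-W(w)|$, and $C_2$ does not depend on $R$. By (G1), the rest contributes $o(1)$ with probability tending to one. For $w$ on the circle, choose $R$ with $s_0(R-1)\ge C_2+2$. Then $|W(z)|\ge1$ at all these points. Also $\|x_z\|\le(1+D)\|x_w\|\le CN$.

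Let $E_w'$ be the part of $E_w$ on which these conclusions hold, so $\mathbf P(E'_w)\ge ce^{-T^2}$. On $E'_w$ the point $w$ is itself an exceedance. By (6) and separation, at most $C$ of the events $E_w'$ can occur together. Hence $\mathbf P(\bigcup_wE_w')\ge c\sum_w\mathbf P(E_w')$. The first set of points gives the lower bound in (a), and the second gives (c). ∎

### A.4 The structure of minimizers

Assume $n\ge r+2$, so that $p\geq1$. Put
$$M_\nu=S_\nu\sup_{\mathcal Z_\nu}|Z|^2,\qquad \Lambda(\ell)=\frac{LN}Q\sum_\nu e^{-\ell/S_\nu},\qquad \ell_0=\Big(1-\frac\mu{4p}\Big)L .$$
Given $u$, the $M_\nu$ are independent. For $(1-\mu/2)L\le\ell\le3L$, Lemma A.6(a) gives
$$\sum_\nu\mathbf P(M_\nu\ge\ell\mid u)\asymp\Lambda(\ell),\qquad \max_\nu\mathbf P(M_\nu\ge\ell\mid u)\to0.\tag{7}$$
Since $S_v$ is Lipschitz, at least $cQ/L$ bands have $S_\nu\ge1-1/L$. In the same range of $\ell$ we therefore have
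$$cNe^{-\ell}\le\Lambda(\ell)\le LNe^{-\ell},\qquad c\Lambda(\ell)\le\Lambda(\ell+1)\le e^{-1}\Lambda(\ell).\tag{8}$$
Chernoff's bound gives
$$\mathbf P(\text{fewer than }p\text{ bands have }M_\nu\ge\ell\mid u)\le Ce^{-c\Lambda(\ell)},\tag{9}$$
and this remains true if one specified band is omitted.

**Lemma A.7.** *Let $0\le\gamma\le N^{-7/4}$. With probability at least $1-N^{-c}$, every minimizer $f_*+d$ over $\mathcal F_n(\gamma)$ has the form*
$$d=d_0+\sum_{j=1}^pd_j,\qquad d_j=\operatorname{Re}\frac{\kappa_j}{\|x_{z_j}\|(1-z_jq)},\tag{10}$$
*where the real part is taken coefficientwise. The $z_j$ lie in distinct bands $\mathcal Z_{\nu_j}$. All poles of $d_0$ lie in $|z|<\varrho$, except possibly one real pole. Moreover:*

*(a) $\|Ud_j\|\le C\sqrt L$ for $j\ge0$, and $|\kappa_j|\ge\sqrt L$ for $j\ge1$.*

*(b) $S_{\nu_j}|Z(z_j)|^2\gtrapprox\max\{\ell_0,M_\nu\}$ for every $\nu\notin\{\nu_i:i\ne j\}$.*

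*(c) If $|z_j|<1-\gamma$, then $W(z_j)\approx0$.*

*Proof.* Consider first any $d$ of the form (10). For $j\geq1$ we have $Ud_j=\operatorname{Re}(\kappa_j\phi_{z_j})$. By Lemma A.4(c), the vectors $Ud_0,\dots,Ud_p$ have mutual correlations $O(N^{-1/3})$, and
$$|\phi_{z_j}^\top\phi_{z_j}|+|\psi_{z_j}^\top\phi_{z_j}|\le N^{-1/3}.\tag{11}$$
In particular, $\|Ud_j\|^2=\frac12|\kappa_j|^2(1+O(N^{-1/3}))$. If all $\|Ud_j\|$ are $O(\sqrt L)$, completing the square and using Lemma A.5 gives
$$G(d)\approx G(d_0)+\sum_{j=1}^p\Big(S_{\nu_j}|Z(z_j)|^2-\big|\kappa_j/2-\overline{h_{\nu_j}Z(z_j)}\big|^2\Big).\tag{12}$$
Typically all $\|\xi_\nu\|\le2\sqrt N$. By (1), moving a point of a band radially into $|z|\le1-\gamma$ then changes $Z$ by $O(N^{-1/4})$.

By (8) and (9), typically at least $p$ bands have $M_\nu\ge\ell_0$. Use the best mode of each of $p$ such bands, with $d_0=0$. This is a feasible predictor, so every minimizer has
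$$G(d)\ge(p-\mu/4)L-1.\tag{13}$$

By Lemma A.3, a minimizer has at most $n-r\le2p+1$ poles outside $|z|<\varrho$. Call such a configuration *exceptional* unless it has $p$ conjugate pairs in distinct bands. We count the cell assignments of exceptional configurations.

- A real pole, or a pole in $|z|<\varrho$, has $O(L)$ possible cells.
- A conjugate pair has $O(N)$ possible cells.
- A pair lying in no band, or in the same band as an earlier pair, has $O(N^{1-\mu})$ possible cells.

There are thus at most $L^CN^{p-\mu}$ exceptional assignments. We have $G(d)\le\frac12(\tilde v^\top Ud/\|Ud\|)^2$. So (G1) and (3) bound $G$ on all of them by $(p-\mu/2)L$, with probability at least $1-N^{-c}$. By (13), no minimizer is exceptional. Partial fractions give (10), with $f_*+d_0\in\mathcal F_{n-2p}(\gamma)$.

Near-orthogonality and Lemma A.3 give the upper bounds in (a). Replacing the $j$th mode by the best mode of any band not used by the others is feasible. By (12), this proves (b), because one of the available bands has $M_\nu\ge\ell_0$. Taking $\nu=\nu_j$ also shows that $\kappa_j/2\approx\overline{h_{\nu_j}Z(z_j)}$, which completes (a).

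If $|z_j|<1-\gamma$, we may vary both $z_j$ and its nonzero coefficient in every complex direction. The real residual $\tilde v-Ud$ is then orthogonal to $x_{z_j}$ and $x_{z_j}'$. Hence $\tilde v^\top\psi_{z_j}=\psi_{z_j}^\top Ud$. The right side is negligible by Lemma A.4(c), (11) and $\psi_{z_j}^\top\bar\phi_{z_j}=0$. Lemma A.5 gives (c). ∎

### A.5 Proofs of the theorems

**Proof of Theorem 4.1, part 1.** Define $\ell_*$ by $\Lambda(\ell_*)=1$. By (8), $\ell_*=L+O(\ln L)$. Let $A_{N,\nu}$ be the event that band $\nu$ satisfies Lemma A.6(c) with $T^2=\ell_*/S_\nu$, while $M_{\nu'}<\ell_*$ for all $\nu'\ne\nu$. By (7), the second requirement has probability at least $c$. These events are disjoint, so their union $A_N$ satisfies
$$\mathbf P(A_N\mid u)\ge c\Lambda(\ell_*)/\sqrt L=c/\sqrt L.\tag{14}$$

Suppose that $A_{N,\nu}$ and the event of Lemma A.7 both occur. Then $M_\nu\ge\ell_*+2S_\nu$. Lemma A.7(b) forces every minimizer to have a pole $z_j\in\mathcal Z_\nu$, with $S_\nu|Z(z_j)|^2\ge\ell_*$. Hence $|W(z_j)|\ge1$ and $\|x_{z_j}\|\le CN$. By Lemma A.7(c), $|z_j|=1-\gamma$.

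Write $d=Ak+d'$, where $k=(1-z_jq)^{-1}$ and
$$|A|=\frac{|\kappa_j|}{2\|x_{z_j}\|}\ge\frac{c\sqrt L}N .$$
The poles $w_i$ of $d'\in\mathcal R$ satisfy $|1-w_i\bar z_j|\ge cN^{-2\mu}$. If $\gamma=0$, the pole $z_j$ is uncancelled and $\mathcal E=\infty$.

If $\gamma>0$, let $B(q)=\prod_{i=1}^m(q-\bar w_i)/(1-w_iq)$. In the Hardy space of the disc, $Bk\perp d'$ and $\|Bk\|_2=\|k\|_2$. Also, $k$ is the reproducing kernel at $\bar z_j$. Testing $d$ against $Bk$ gives
$$\|d\|_2\ge|A|\,|B(\bar z_j)|\,\|k\|_2 .$$
Each factor of $B(\bar z_j)$ has squared modulus
$$1-\frac{(1-|z_j|^2)(1-|w_i|^2)}{|1-w_i\bar z_j|^2}=1-O(\gamma N^{4\mu}).$$
Since $\|k\|_2^2\ge1/(2\gamma)$, we get $\mathcal E\ge cL/(N^2\gamma)$. ∎

**Proof of Theorem 4.1, part 2.** By Lemmas A.1(b) and A.3, it suffices to show that a pole with $1-|z|\le1/(N\sqrt L)$ occurs with probability $O(L^{-1/2})$. We work on the event of Lemma A.7.

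*Complex poles.* Let $M_\nu^\partial$ be the supremum of $S_\nu|Z|^2$ over the rim of band $\nu$. Suppose that some $z_j$ lies in this rim. By Lemma A.7(b), $M_\nu^\partial\ge\ell_0-1$, and fewer than $p$ other bands have $M_{\nu'}\ge M_\nu^\partial+1$.

Split according to $\ell=\lfloor M_\nu^\partial\rfloor$. Independence of the bands, Lemma A.6(b) and (9) bound the total probability by
$$C\Lambda(2L)+\frac C{\sqrt L}\sum_{\ell_0-2\le\ell\le2L}\Lambda(\ell)e^{-c\Lambda(\ell+2)} .$$
By (8), $\Lambda(2L)\le L/N$ and the sum is bounded.

*The real pole.* Suppose that it is $z_0\in[1-1/N,1]$; the case near $-1$ is identical. Split off its partial fraction. By Lemma A.4(c), every real mode with pole in $[1-N^{\mu-1},1]$ is nearly orthogonal to the rest of $Ud$. The best gain of such a mode alone is $\frac12(\tilde v^\top\phi_z)^2$. Exchanging modes and using Lemma A.5 gives
$$|e^\top\phi_{z_0}|\gtrapprox|e^\top\phi_z|\qquad\text{for all }z\in[1-N^{\mu-1},1-1/N].\tag{15}$$
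By (1) and (G1), the supremum of the left side over $z_0\in[1-1/N,1]$ exceeds $\sqrt{1.5\ln L}$ with probability $O(L^{-2/3})$.

On the right, take $z=1-L^{C_3i}/N$ for $1\le i\le\mu L/(C_3\ln L)$. For large $C_3$, Lemma A.4(a) bounds the mutual correlations by $L^{-2}$. The covariance matrix of these variables is then at least $(1-1/L)I$. By Anderson's inequality, they are all at most $\sqrt{1.6\ln L}$ in modulus with probability at most
$$(1-L^{-0.9})^{cL/\ln L}\le1/L .$$
Thus (15) has probability $O(L^{-2/3})$. ∎

**Proof of Theorem 4.1, part 3.** Use (10), and also split off the real mode if its pole has $1-|z|\le1/N$. By near-orthogonality, every piece has $\|U\cdot\|\le C\sqrt L$. By Lemma A.2(a), a mode with pole $z$ has squared norm $\|\cdot\|_2^2$ at most
$$\frac{CL}{\|x_z\|^2(1-|z|)}\le\frac{L^C\tau(z)}{N(1-|z|)}\le\frac{L^C}{N^2\gamma}.$$
The remaining piece has margin $1/N$. By Lemmas A.1(b) and A.2(a), it contributes at most $L^C/N$. ∎

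**Proof of Theorem 4.2.** The bound on $\|\hat f_N-f_*\|_{[N]}$ follows from Lemma A.3 and the Borel–Cantelli lemma.

Let $N_k=\lceil\exp(k^2)\rceil$, and use fresh auxiliary randomness in Lemma A.5 for each $k$. Since $\sum_kN_k^{-c}<\infty$, almost surely the events of Lemmas A.2 and A.7 hold at $N_k$ for all large $k$.

For large $k$ we have $N_k'\ge N_{k-1}$, so the events $A_{N_k}$ use disjoint parts of $\mathbf e$. They are therefore independent given $\mathbf u$. By (14), their conditional probabilities are eventually at least $c/k$. By the second Borel–Cantelli lemma, infinitely many of them occur. At those times the proof of Theorem 4.1(1) gives $\mathcal E(\hat f_{N_k})\ge c\ln N_k$ for every minimizer. ∎

**Proof of Theorem 4.3.** Part 2 follows from Lemma A.3 and Lemma A.1(b) with $\gamma=1/N$. When $n=r$, use that all poles lie in $|z|<\varrho$.

For part 1, we have $\hat\rho_N\propto\pi\exp(2\beta G)$ with $2\beta\le1$. The affine space $\mathcal A$ has codimension $k_0=n+r+1$.

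*The normalizing constant.* Let $\Theta_0$ consist of the parameters in a fixed small ball around $\theta_0$ that lie within $N^{-1/2}$ of $\mathcal A$. Then $\pi(\Theta_0)\ge cN^{-k_0/2}$, and $\|d\|_2\le CN^{-1/2}$ on $\Theta_0$.

The $\pi$-average of $G$ over $\Theta_0$ is a Gaussian quadratic form with bounded second moment, so it has an exponential tail. By Jensen's inequality, for any fixed $\eta>0$, with probability at least $1-CN^{-c\eta}$,
$$E_\pi\exp(2\beta G)\ge cN^{-k_0/2-\eta}.\tag{16}$$

*Localization.* By (3), $G(d)\le CL-\|Ud\|^2/4$. By (16) and Lemma A.2(a), all but $1/N$ of the posterior mass therefore lies in the deterministic set $\{\|d\|_{[N]}^2\le L^C/N\}$. Let $\Theta_1$ be the part of this set with a pole of modulus above $1-1/N$. On the rest, Lemma A.1(b) gives $\mathcal E\le L^C/N$.

*The prior mass of $\Theta_1$.* If $n=r$, this set is empty for large $N$. Otherwise, by (4), every $(a,b)\in\Theta_1$ is within $\Delta=L^CN^{-1/2}$ of its orthogonal projection $(a_*g,b_*g)$ on $\mathcal A$, and $g$ is bounded. At some point of the unit circle $|a|\le C/N$, and so $|g|\le C\Delta$ there.

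The reversed polynomial $q^{n-r}g(1/q)$ has the same modulus at that point. By Bézout's identity, the resultant of the two polynomials, both taken with formal degree $n-r$, is $O(\Delta)$. This resultant is a polynomial in the coefficients of $g$ that is nonzero at $g=1$. Within a bounded region, its sublevel set therefore has volume $O(\Delta^c)$. Since $\pi$ is bounded, for some $c_1>0$,
$$\pi(\Theta_1)\le C\Delta^{k_0+c}\le N^{-k_0/2-c_1}.$$

*The posterior mass of $\Theta_1$.* On $\Theta_1$, typically $|v_0^\top Ud|\le1$. Since $2\beta\le1$ and $H(q)e$ has covariance at most $I$,
$$\mathbf E\big[\exp\big(2\beta(G(d)-v_0^\top Ud)\big)\,\big|\,u\big]\le1 .$$
By Markov's inequality, with probability at least $1-N^{-c}$,
$$\int_{\Theta_1}\exp(2\beta G)\,d\pi\le CN^{-k_0/2-c_1/2}.$$
Dividing by (16) with $\eta=c_1/4$ gives $\hat\rho_N(\Theta_1)\le CN^{-c_1/4}$. ∎
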